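# A sharp dimension threshold for relaxations of optimal control problems on unbounded time domains

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Dikariev and Pickenhain [2] compare three relaxations of a control problem on an unbounded time domain: Γ-regularization, Young measures and convex combinations. They obtain the equivalence of the last two for Carathéodory data, and the equivalence with the first under a growth condition. In their example without growth, only the Γ-regularization has an optimal solution, but the three infima still agree.

We ask how much of the equivalence survives without growth when the initial state varies. For bounded dynamics that are $C^1$ in the state, uniformly in the control, the answer is a sharp threshold. Hausdorff measures of dimension at most two cannot distinguish the sublevel sets of the value functions, in the sense of definition 1.1. Hausdorff measures of higher dimension can. We also give a smooth example in which the infima differ at every initial state.

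Let $\Omega=(0,\infty)$, $1\le p<\infty$, and let $U\subseteq\mathbb R^m$ be closed and nonempty. The problem is

$$
\begin{aligned}
&\int_\Omega r(t,x(t),u(t))\,dt\to\text{Min},\\
&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(0)=x_0,\quad x\in W^{1,n}_p(\Omega,e^{-t}).
\end{aligned}\tag{P}
$$

We use the following hypothesis, which the example of [2] satisfies.

**(H)** The function $f(t,\xi,v)$ is bounded and differentiable in $\xi$, and $r\ge0$. The functions $f,f_\xi,r$ are continuous, and the family $\{(f,f_\xi,r)(\cdot,\cdot,v)\}_{v\in U}$ is bounded and equicontinuous on every compact subset of $[0,\infty)\times\mathbb R^n$.

We write $V(x_0)$ for the infimum of (P). The infima of the relaxations by convex combinations (PRC), Young measures (PRY) and Γ-regularization (PRG), recalled in section 2, are $V_C(x_0)$, $V_Y(x_0)$ and $V_G(x_0)$. Problems that are equivalent in the sense of [2] have equal infima. The next notion is weaker. Here $\mathcal H^\alpha$ is the outer Hausdorff measure, and $\mathcal H^0$ is the counting measure.

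**Definition 1.1** Two value functions $V_1,V_2$ are **$\alpha$-equivalent** if, for every open $O\subseteq\mathbb R^n$ and every $c\in\mathbb R$,
$$\mathcal H^\alpha(O\cap\{V_1<c\})>0\iff\mathcal H^\alpha(O\cap\{V_2<c\})>0 .$$

**Theorem 1.2** *Under (H), the functions $V,V_C,V_Y,V_G$ are $\alpha$-equivalent for every $\alpha\in[0,2]$. In particular, for every open $O$ and every $c$,*
$$\dim_H(O\cap\{V<c\})\ \ge\ \min\big\{2,\ \dim_H(O\cap\{V_G<c\})\big\}.$$

The number two cannot be improved. We show this in each of two cases:

- **Case A:** $U=\mathbb R$ and $(V_-,V_+):=(V_G,V_Y)$.
- **Case B:** $U=\{-1,1\}$ and $(V_-,V_+):=(V_C,V)$.

**Theorem 1.3** *Let $n\ge3$. In both cases there are bounded data $f\in C^1$, $r\in C^\infty$ satisfying (H) such that $V_-\equiv0$, while $V_+=1$ outside a countable union of smooth two-dimensional surfaces. Thus $V_-$ and $V_+$ are not $\alpha$-equivalent for any $\alpha\in(2,n]$.*

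By theorem 1.2, three is the least state dimension in which (H) allows $V_-\equiv0$ together with $V_+=1$ almost everywhere.

**Theorem 1.4** *Let $n\ge4$. In both cases there are bounded data $f,r\in C^\infty$ satisfying (H) such that*
$$V_-(x_0)=0<V_+(x_0)\qquad\text{for every }x_0\in\mathbb R^n .$$
*Moreover, $V_+\ge1$ outside a set of $\sigma$-finite $\mathcal H^3$-measure.*

For $C^\infty$ data and $n\ge4$ the threshold therefore lies between two and three. We do not determine it in that class.

The closest earlier result is the infinite-time relaxation theorem of Ingalls, Sontag and Wang [3]. It approximates a relaxed trajectory by an ordinary one with a slightly different initial state, and is in substance the case $\alpha=0$ of theorem 1.2. It gives density, but no bound on measure or dimension. Conditions for the equality of original and relaxed values on an infinite horizon are given in [7]. Gaps at individual minimizers are related to abnormality in [8]. Whether gaps have genericity properties is asked in [1], for state-constrained problems.

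Our examples use two classical ideas: Kupka's summation of digits [5], and Kaufman's filling of a cube by the limit points of a tree [4]. Lerario, Rizzi and Tiberio [6] recently realized Kupka's mechanism in an endpoint map. Their system reaches every point, whereas we have to keep the whole reachable set small.

## 2. Preliminaries

In (PRY) the control is a measurable family $\mu=\{\mu_t\}$ of probability measures on $U$, and $f,r$ are replaced by their averages $\langle\mu_t,f\rangle$, $\langle\mu_t,r\rangle$. In (PRC) each $\mu_t$ is a convex combination of $n+1$ Dirac measures. In (PRG) one minimizes $\int_\Omega g^{**}(t,x,\dot x)\,dt$, where
$$g(t,\xi,\eta)=\inf\{r(t,\xi,v)\mid v\in U,\ f(t,\xi,v)=\eta\}$$
and $g^{**}(t,\xi,\cdot)$ is the supremum of the affine minorants of $g(t,\xi,\cdot)$. Since $f$ is bounded, all trajectories lie in the weighted Sobolev space. The definitions and Jensen's inequality give
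$$V_G\le V_Y\le V_C\le V.\tag{2.1}$$

We assume (H) in this section and the next. We identify $v\in U$ with the function $(f,f_\xi,r)(\cdot,\cdot,v)$, and let $\hat U$ be the closure of $U$ under locally uniform convergence. By the Arzelà–Ascoli theorem $\hat U$ is a compact metric space. The functions $f,f_\xi,r$ extend continuously to it, and $f_\xi$ remains the derivative of $f$.

Let $\mathcal R$ be the set of measurable families of probability measures on $\hat U$, with weak convergence on bounded time intervals. A **step control** is a $U$-valued piecewise constant control with locally finitely many jumps. We write $\Phi^\mu_{t,t'}(\xi)$ for the state at time $t$ of the $\mu$-trajectory that is at $\xi$ at time $t'$. We use the following standard facts, see [9].

- **(R1)** $\mathcal R$ is convex, compact and metrizable, and the step controls are dense in it.
- **(R2)** Each $\Phi^\mu_{t,t'}$ is a $C^1$ diffeomorphism. The flow, its derivative $D\Phi$ in $\xi$, and the cost between $t$ and $t'$ are continuous in $(t,t',\xi,\mu)$.

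A **process** is a pair $\pi=(x,\mu)$ of a control $\mu\in\mathcal R$ and one of its trajectories. We identify it with $(x(0),\mu)$. Its total cost $J(\pi)$ is l.s.c., because $r\ge0$.

**Lemma 2.1** *$V_G(x_0)$ is the minimum of $J$ over the processes starting at $x_0$.*

**Proof** Let $\hat g(t,\xi,\eta)$ be the minimum of $\langle\hat\mu,r\rangle$ over the probability measures $\hat\mu$ on $\hat U$ with $\langle\hat\mu,f\rangle=\eta$. It is convex and l.s.c. in $\eta$, and $0\le\hat g\le g$. Hence $\hat g\le g^{**}$. An affine minorant $l$ of $g$ satisfies $l(f)\le r$ on $U$, hence on $\hat U$, so $l\le\hat g$. Thus $\hat g=g^{**}$.

Along a trajectory of (PRG) with finite cost, Filippov's selection lemma gives a measurable family of minimizing measures. Conversely, every process gives a trajectory of (PRG) of no greater cost. The minimum exists by (R1). □

**Definition 2.2** For a process $\pi=(x,\mu)$ let
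$$W_t(\pi)=\operatorname{span}\big\{D\Phi^\mu_{t,t'}(x(t'))\,[f(t',x(t'),v)-f(t',x(t'),v')]\ \big|\ t'\ge0,\ v,v'\in\hat U\big\}.$$
Its dimension does not depend on $t$ and is called the **rank** of $\pi$. A **segment** is a family of processes $\pi^\theta=(x^\theta,(1-\theta)\mu^0+\theta\mu^1)$, $\theta\in[0,1]$, which all coincide after some time $T$.

The rank is l.s.c. by (R2). Along a segment, the variational equation gives
$$\partial_\theta x^\theta(t)=-\int_t^T D\Phi^{\mu^\theta}_{t,t'}(x^\theta(t'))\,\big\langle\mu^1_{t'}-\mu^0_{t'},f(t',x^\theta(t'),\cdot)\big\rangle\,dt'\ \in\ W_t(\pi^\theta).\tag{2.2}$$

The next lemma is the backward construction of [3], with the addition of a connecting path.

**Lemma 2.3** *Let $\pi^0$ be a process of finite cost, $T\ge0$ and $\varepsilon>0$. There are processes $\pi^k\to\pi^\infty$, with each $\pi^k$ joined to $\pi^{k+1}$ by a segment, such that $\mu^\infty$ is a step control on $[T,\infty)$. The process $\pi^\infty$ and all processes on these segments use the control $\mu^0$ on $[0,T]$ and have cost at most $J(\pi^0)+\varepsilon$. Their trajectories are uniformly $\varepsilon$-close to $x^0$, and their controls are $\varepsilon$-close to $\mu^0$ in $\mathcal R$.*

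**Proof** Given $\pi^k$, replace its control on $[T+k,T+k+1]$ by a step control. Keep the trajectory after $T+k+1$ and solve backwards. This defines $\pi^{k+1}$ and the segment.

By (R1) and (R2), the step control can be chosen so that trajectory, control and cost change by less than $2^{-k-2}\varepsilon$ along the whole segment. The trajectories then converge uniformly, and the controls stabilize on bounded intervals. The bound on $J(\pi^\infty)$ follows from lower semicontinuity. □

## 3. Equivalence up to dimension two

We fix $\alpha\in[0,2]$, an open set $O$ and a number $c$ with $\mathcal H^\alpha(O\cap\{V_G<c\})>0$. Put $S=O\cap\{V<c\}$. By (2.1), theorem 1.2 follows once we show $\mathcal H^\alpha(S)>0$. We call a process **good** if it starts in $O$ and has cost less than $c$.

**Lemma 3.1** *If some good process has rank at least two, then $\mathcal H^2(S)>0$. The initial state of a good process of rank zero belongs to $S$.*

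**Proof** In the first case, lemma 2.3 and the semicontinuity of the rank allow us to assume that the control is a step control $u$. The vectors
$$w(t,v)=D\Phi^u_{0,t}(x(t))\,[f(t,x(t),u(t))-f(t,x(t),v)],$$
where $v\in U$ and $t>0$ is not a jump time, span $W_0$. By continuity we find independent vectors $w(t_1,v_1)$, $w(t_2,v_2)$ with $t_1<t_2$.

Replace $u$ by $v_i$ on $[t_i,t_i+\theta_i]$, keep the trajectory after $t_2+1$, and solve backwards. The initial state is a $C^1$ function of $(\theta_1,\theta_2)$, with partial derivatives $w(t_i,v_i)$ at zero. On a small square it is therefore bi-Lipschitz, and it takes its values in $S$.

For a process of rank zero, $x$ is a trajectory of every control. Choose a step control with $r(t,x(t),u(t))\le\min_{\hat U}r(t,x(t),\cdot)+\varepsilon e^{-t}$. For small $\varepsilon$ its cost is less than $c$. □

We may thus assume that all good processes have rank at most one, and that the initial states of those of rank zero form an $\mathcal H^\alpha$-null set.

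Choose $c'<c$ and a closed ball $B\subset O$ with $\mathcal H^\alpha(B\cap\{V_G\le c'\})>0$. Let $\mathcal K$ be the compact metric space of processes that start in $B$ and have cost at most $c'$. By lemma 2.1 and the Lindelöf property, there is a process $\bar\pi=(\bar x,\bar\mu)\in\mathcal K$ of rank one such that
$$\mathcal H^\alpha(\{x(0)\mid(x,\mu)\in\mathcal P\})>0\quad\text{for every neighbourhood }\mathcal P\text{ of }\bar\pi\text{ in }\mathcal K.\tag{3.1}$$

Fix $\varepsilon>0$ with $c'+3\varepsilon<c$. Choose $\tau>0$ and $v,v'\in U$ such that the $C^1$ field $X=f(\tau,\cdot,v)-f(\tau,\cdot,v')$ does not vanish at $\bar x(\tau)$. Take a flow box $N$ around this point. It is the image of an open cube in $\mathbb R\times\mathbb R^{n-1}$ under a bi-Lipschitz $C^1$ chart $\Xi(\sigma,q)$ with
$$\Xi(0,0)=\bar x(\tau),\qquad\partial_\sigma\Xi=X\circ\Xi .$$
A good process with $x(\tau)\in N$ has $W_\tau=\mathbb R\,X(x(\tau))$. So (2.2) yields:

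**(Q)** Along a segment of good processes with $x^\theta(\tau)\in N$, the $q$-coordinate of $x^\theta(\tau)$ is constant.

We now shrink $N$ and choose a small neighbourhood $\mathcal N$ of $\bar\mu|_{[0,\tau]}$. Then we choose $T>\tau$ close to $\tau$, and finally a small open neighbourhood $Y$ of $\bar x(T)$. Let $b$ be the cost of $\bar\pi$ on $[0,T]$. We can arrange the following two properties.

- **(a)** Suppose a trajectory has $x(T)\in Y$, an arbitrary control on $[\tau,T]$, and a control from $\mathcal N$ on $[0,\tau]$. Then $x(\tau)\in N$, $x(0)\in O$, and its cost on $[0,T]$ differs from $b$ by less than $\varepsilon$.
- **(b)** A fixed nondegenerate compact interval $I$ lies between the $\sigma$-coordinates of $\Phi^v_{\tau,T}(y)$ and $\Phi^{v'}_{\tau,T}(y)$ for all $y\in Y$.

Property (a) follows from (R2) and the local bounds on $f$ and $r$. For (b), note that at $y=\bar x(T)$ the two points differ by $-(T-\tau)X(\bar x(\tau))+o(T-\tau)$. Exchanging $v$ and $v'$ if necessary, we may assume that $I$ contains a number $\sigma^*>0$.

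Let $\mathcal P$ be a neighbourhood of $\bar\pi$ in $\mathcal K$ on which $\mu|_{[0,\tau]}\in\mathcal N$ and $x(T)\in Y$. For $\pi\in\mathcal P$ write $x(\tau)=\Xi(\sigma_\pi,q_\pi)$, and put $Q=\{q_\pi\mid\pi\in\mathcal P\}$.

**Lemma 3.2** *For $\pi\in\mathcal P$ and every $\sigma$ between $\sigma_\pi$ and $\sigma^*$, some good process is at $\Xi(\sigma,q_\pi)$ at time $\tau$ and has the same control as $\pi$ on $[0,\tau]$. Moreover, $S$ contains a bi-Lipschitz image of $I\times Q$.*

**Proof** Suppose that a trajectory on $[T,\infty)$ starts at $y\in Y$ and has cost less than $c-b-\varepsilon$. All its backward extensions as in (a) are good. Any two of them with the same control on $[0,\tau]$ are joined by a segment of such extensions. By (Q), the connected set
$$A(y)=\{\Phi^\mu_{\tau,T}(y)\mid\mu\in\mathcal R\}$$
lies on one line $q=\text{const}$. By (b), its $\sigma$-coordinates cover $I$. They do so already for the step controls that switch once from $v$ to $v'$, by the intermediate value theorem.

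The part of $\pi$ after $T$ has cost at most $c'-b+\varepsilon$. So the above applies to $y=x(T)$, which proves the first statement.

Next apply lemma 2.3 to $\pi$ and $T$, with a tolerance at most $\varepsilon$ that keeps the states at time $T$ in $Y$. All processes on the segments are good, so $x^\infty(\tau)$ has $q$-coordinate $q_\pi$ by (Q). The part of $\pi^\infty$ after $T$ uses a step control and has cost at most $c'-b+2\varepsilon<c-b-\varepsilon$. Hence every point of $\Xi(I\times\{q_\pi\})$ is connected to this part by a step control on $[\tau,T]$. For one fixed step control $u\in\mathcal N$ we obtain $\Phi^u_{0,\tau}(\Xi(I\times Q))\subseteq S$. □

It remains to show that $Q$ is large. The difficulty is that each process has its own control on $[0,\tau]$, so the map $x(0)\mapsto x(\tau)$ could collapse many dimensions. The next lemma shows that it collapses at most one.

**Lemma 3.3** *If $\mathcal P$ is small enough, there are a unit vector $e$ and a constant $C$ such that, for all $\pi,\pi'\in\mathcal P$,*
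$$|x(0)-x'(0)|\le2\,|e\cdot(x(0)-x'(0))|+C\,|q_\pi-q_{\pi'}|.\tag{3.2}$$

**Proof** For $t\in[0,\tau]$ consider the arc
$$\gamma(t,\sigma)=\Phi^\mu_{t,\tau}(\Xi(\sigma,q_\pi)),\qquad\sigma_\pi\le\sigma\le\sigma^*,$$
whose lower end is $x(t)$. Define $\gamma'$ and $\bar\gamma$ in the same way from $\pi'$ and $\bar\pi$. Put $F_t(\xi)=\langle\mu_t,f(t,\xi,\cdot)\rangle$, and define $F'_t$ from $\mu'$.

By lemma 3.2, each $\gamma(\cdot,\sigma)$ is part of a good process, and this process has $W_t=\mathbb R\,\partial_\sigma\gamma(t,\sigma)$. The same holds for $\gamma'$. Therefore
$$F_t-F'_t\ \text{ is tangent to both arcs at all their points.}\tag{3.3}$$

We measure how far the lower end of one arc is from the other arc:
$$\delta(t)=\min\big\{|\gamma(t,\sigma)-\gamma'(t,\sigma')|\ \big|\ \sigma=\sigma_\pi\text{ or }\sigma'=\sigma_{\pi'}\big\}.$$
This function is Lipschitz. The choice $\sigma=\sigma'=\max\{\sigma_\pi,\sigma_{\pi'}\}$ gives $\delta(\tau)\le C|q_\pi-q_{\pi'}|$.

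As $\mathcal P$ shrinks, both arcs approach the embedded arc $\bar\gamma(t,\cdot)$ in $C^1$, uniformly in $t$, and $\delta\le|x-x'|$ tends to zero. So for small $\mathcal P$ all minimizing pairs $(\sigma,\sigma')$ are as close to $(0,0)$ as we wish. In particular $\sigma,\sigma'<\sigma^*$, and the tangent vectors $a=\partial_\sigma\gamma(t,\sigma)$ and $a'=\partial_\sigma\gamma'(t,\sigma')$ satisfy $a\cdot a'>0$.

The fields $F_t,F_t'$ are uniformly Lipschitz on a ball containing all arcs. Hence, for almost every $t$, the equations $\partial_t\gamma=F_t(\gamma)$ and $\partial_t\gamma'=F'_t(\gamma')$ hold for all parameters at once. Fix such a $t$ at which $\delta$ is differentiable. Take a minimizing pair, and put $\Delta=\gamma-\gamma'$ there. Then
$$\tfrac12\tfrac{d}{dt}\delta^2=\Delta\cdot\big(F_t(\gamma)-F'_t(\gamma')\big).$$
By (3.3) we have $(F_t-F_t')(\gamma)=\kappa a$ and $(F_t-F_t')(\gamma')=\kappa'a'$ for some numbers $\kappa,\kappa'$. Thus, with uniform constants,
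$$F_t(\gamma)-F'_t(\gamma')=\kappa a+O(\delta)=\kappa'a'+O(\delta).\tag{3.4}$$

We claim that $\frac d{dt}\delta^2\ge-C\delta^2$.

- If $\sigma>\sigma_\pi$, minimality gives $\Delta\cdot a=0$. If $\sigma'>\sigma_{\pi'}$, it gives $\Delta\cdot a'=0$. In both cases (3.4) proves the claim.
- Otherwise minimality gives $\Delta\cdot a\ge0\ge\Delta\cdot a'$. If $\kappa\ge0$ or $\kappa'\le0$, the claim again follows from (3.4).
- In the remaining case $\kappa<0<\kappa'$. Since $a\cdot a'>0$, we get $|\kappa a|\le|\kappa a-\kappa'a'|=O(\delta)$, and the claim follows.

Gronwall's lemma now yields $\delta(0)\le C|q_\pi-q_{\pi'}|$.

By symmetry we may assume that $\delta(0)=|x(0)-y|$, where $y=\gamma'(0,\sigma')$ and $\sigma'$ is close to zero. Let $e$ be the direction of $\partial_\sigma\bar\gamma(0,0)$. For small $\mathcal P$ we have $|\partial_\sigma\gamma'(0,\cdot)|\le2\,e\cdot\partial_\sigma\gamma'(0,\cdot)$ on $[\sigma_{\pi'},\sigma']$. So $|y-x'(0)|\le2|e\cdot(y-x'(0))|$, and
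$$|x(0)-x'(0)|\le2|e\cdot(x(0)-x'(0))|+3\delta(0).\qquad\square$$

By (3.2), the assignment $(e\cdot x(0),q_\pi)\mapsto x(0)$ is a well-defined Lipschitz map from a subset of $\mathbb R\times Q$ onto the set in (3.1). Hence $\mathcal H^\alpha(\mathbb R\times Q)>0$. Countably many translates of $I\times Q$ cover $\mathbb R\times Q$, so $\mathcal H^\alpha(I\times Q)>0$. Lemma 3.2 gives $\mathcal H^\alpha(S)>0$, and theorem 1.2 is proved.

## 4. Failure of equivalence above dimension two

We write $\xi=(z,s,q)\in\mathbb R\times\mathbb R\times\mathbb R^d$ with $d=n-2$. All data are $\mathbb Z^n$-periodic. We fix a periodic target $K$ that is finite modulo $\mathbb Z^n$, and describe trajectories **backwards in time** from $K$.

The dynamics consist of **steps**. In a step, one smooth field acts with a time profile of integral one. There are three kinds.

- A **flow step** uses a field independent of $v$. It applies the time-one map of that field.
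- A **free step** in $z$ of range $\ell$ uses $\ell\sin v\,\partial_z$ in case A and $\ell v\,\partial_z$ in case B. In each of the four problems, its possible results are exactly the shifts of $z$ by numbers in $[-\ell,\ell]$. Free steps in $s$ are defined likewise.
- A **lag step** with parameters $a\ne0$, $\ell>0$ uses $a(1+v^2)^{-1}\partial_s$ in case A. This is the field from the example of [2]. In case B it uses the classical chattering field $\ell v\,\partial_z+a\zeta(z)\partial_s$, where $0\le\zeta\le1$ is smooth and vanishes exactly at the $z$-coordinates of $K$.

Suppose a lag step starts in $K$. In the problem with value $V_-$ the state can rest, without cost if $r=0$. In case A this follows from the lower semicontinuity of $g^{**}$, and in case B one uses $\frac12(\delta_{-1}+\delta_1)$.

In the problem with value $V_+$, the lag step shifts $s$ by $\theta a$ for some $\theta\in(0,1]$, and shifts $z$ by at most $\ell$. Indeed, in case A every probability measure on $\mathbb R$ gives $(1+v^2)^{-1}$ a positive average. In case B an ordinary control cannot keep $z$ constant.

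Let $G_1$ be the field of a lag step, and let $G_2,G_3,\dots$ be the fields of further steps. Let $G',G''$ be fields of free steps, or zero. Take a smooth $\beta\ge0$ with support in $(0,1)$ and integral one. Let $\beta_k$ be its rescaling, with integral one, to $(3+\frac1{k+1},3+\frac1k)$. We set
$$f=-\sum_{k\ge1}\beta_k(t)G_k-\beta(t-1)G'-\beta(t)G'',\qquad r=\eta'(t)\,\Theta(\xi)\,e^{-\eta(t)\Theta(\xi)}.\tag{4.1}$$
Here $\Theta\ge0$ is smooth, periodic and vanishes exactly on $K$. The function $\eta$ is smooth and nondecreasing, with $\eta=0$ on $[0,4]$ and $\eta'=1$ on $[5,\infty)$.

**Lemma 4.1** *Suppose $\|G_k\|_{C^1}$ decays faster than every power of $k$. Then the data (4.1) are bounded and satisfy (H), and $f\in C^1$. If all $C^i$-norms decay in this way, then $f\in C^\infty$. In (P), (PRC) and (PRY), a trajectory has cost $0$ if $x(4)\in K$, and cost $1$ otherwise.*

**Proof** We have $|\beta_k^{(i)}|\le C_ik^{2i+2}$, so the series converges in the stated norms, uniformly in $v\in U$. Each term has the equicontinuity required in (H), hence so does the sum. The state is constant after $t=4$, and $r=\partial_t(1-e^{-\eta\Theta})$. □

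Read from $t=4$ to $t=0$, a trajectory performs the steps $G_1,G_2,\dots$, and then $G'$ and $G''$.

We now choose the steps for theorem 1.3. The pair $(s,q)$ will move along a tree whose limit points fill $\mathbb R^{n-1}$, and $z$ will select the branches. A positive lag will confine the trajectory to countably many curves. Overlapping branches are kept apart by giving them different intervals of $z$.

**Scales.** Put $M_j=2^{j+6}$, $P_0=1$, $P_j=M_1\cdots M_j$, and
$$\ell_j=M_0^{-n}P_j^{-n},\qquad\sigma_j=M_0^{-1}P_j^{-n-1},\qquad w_j=M_0^{-1}P_j^{-n-2},\qquad\rho_j=M_j\sigma_j/8 .$$
Then $\rho_j\ge8\sigma_j$ and $2\rho_j<\sigma_{j-1}$. A **digit** of generation $j\ge1$ is a pair $(a,e)$ with
$$a\in\sigma_j\mathbb Z\cap[\sigma_{j-1},2\sigma_{j-1}),\qquad e\in w_j\mathbb Z^d\cap[w_{j-1},2w_{j-1})^d .$$
Its **colour** is the class of $(a/\sigma_j,e/w_j)$ modulo $M_j$. There are $M_j^{n-1}$ colours, and the digits of one colour form a product set. The number $N_j$ of digits is at most $M_j^C$. In this section $C$ denotes constants depending only on $n$.

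**Types.** We define a rooted forest of types. A type $\omega$ of level $j$ carries an interval $Z_\omega\subset\mathbb R/\mathbb Z$ of length $\ell_j$ and periodic sets $F_\omega\subset\sigma_j\mathbb Z$, $\Lambda_\omega\subset w_j\mathbb Z^d$.

At level zero, $F_\omega\times\Lambda_\omega$ runs through the $M_0^{n-1}$ classes of $M_0^{-1}\mathbb Z^{n-1}$ modulo $\mathbb Z^{n-1}$. The intervals $Z_\omega$ are placed with spacing $M_0\ell_0$.

A type $\omega$ of level $j-1$ has one child $\omega'$ for each colour of generation $j$. The set $F_{\omega'}\times\Lambda_{\omega'}$ is the sum of $F_\omega\times\Lambda_\omega$ and the set of digits of that colour. The intervals $Z_{\omega'}$ are placed in $Z_\omega$ with spacing $M_j\ell_j$. We divide $Z_{\omega'}$ into equal **slots**, one for each digit of that colour.

Distinct intervals of level $j$ are at least $63\ell_j$ apart. At level $j$, the set $F_\omega$ lies in a coset of $8\rho_j\mathbb Z$, and $\Lambda_\omega$ lies in a coset of $M_jw_j\mathbb Z^d$. We put $A_\omega=F_\omega+[-\rho_j,\rho_j]$. Then $A_{\omega'}\subset A_\omega$ for every child $\omega'$.

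**Cutoffs.** Let $\omega$ have level $j-1$, and let $(a,e)$ be a digit of generation $j$. We choose smooth periodic functions with values in $[0,1]$ as follows.

- The functions $\varphi_{\omega,a,e}(z)$ and $\psi_{\omega,a,e}(z)$ are supported in the interior of the corresponding slot. We require $\varphi=1$ at its centre, $\psi=1$ on $\operatorname{supp}\varphi$, and derivatives at most $CN_j/\ell_j$.
- The function $\kappa_\omega(s)$ equals $1$ on $F_\omega+[0,2\sigma_{j-1}]$ and is supported in $A_\omega$. Its derivative is at most $C/\rho_{j-1}$.
- The function $h_{\omega,a}(s)$ equals $1$ on $F_\omega+a+[-\rho_j,\rho_j]$ and is supported in $F_\omega+a+[-2\rho_j,2\rho_j]$. Its derivative is at most $C/\rho_j$. In particular,
$$\operatorname{supp}h_{\omega,a}\subset F_\omega+(0,3\sigma_{j-1}]\subset A_\omega.\tag{4.2}$$
- The function $\chi_\omega(q)$ equals $1$ on $\Lambda_\omega+[0,2w_{j-1}]^d$ and vanishes on $\Lambda_{\omega^\circ}$ for every proper ancestor $\omega^\circ$. Its gradient is at most $C/w_{j-2}$. For $j=1$ we take $\chi_\omega\equiv1$.

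To see that the last choice is possible, let $\omega^\circ$ have level $i\le j-2$. Then $\Lambda_\omega+[0,2w_{j-1}]^d\subset\Lambda_{\omega^\circ}+[w_i,3w_i]^d$. This set has distance at least $w_i\ge w_{j-2}$ from $\Lambda_{\omega^\circ}$.

**Steps.** The target $K$ is the union, over the types of level zero, of the sets $\{z_\omega\}\times F_\omega\times\Lambda_\omega$, where $z_\omega$ is the centre of $Z_\omega$ modulo $1$. The lag step has parameters $-\rho_0$ and $\ell_0$. It is followed by generations $j=1,2,\dots$, each consisting of three steps:

1. a free step in $z$ of range $\ell_{j-1}$;
2. the flow step of $\ \sum\varphi_{\omega,a,e}(z)\,\kappa_\omega(s)\,a\,\partial_s$;
3. the flow step of $\ \sum\psi_{\omega,a,e}(z)\,h_{\omega,a}(s)\,\chi_\omega(q)\,e\cdot\partial_q$.

The sums run over the types of level $j-1$ and the digits of generation $j$. Finally, $G'$ is a free step in $z$ of range $1$, and $G''=0$.

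The terms of each sum have disjoint supports. For $j\ge2$, the $C^1$-norms of the three fields are therefore at most
$$C\ell_{j-1}+C\sigma_{j-1}\Big(\frac{N_j}{\ell_j}+\frac1{\rho_{j-1}}\Big)+Cw_{j-1}\Big(\frac{N_j}{\ell_j}+\frac1{\rho_j}+\frac1{w_{j-2}}\Big)\le\frac{M_j^C}{P_j}+\frac C{M_{j-1}}.$$
This is $O(2^{-j})$, because $P_j\ge2^{j^2/2}$. So lemma 4.1 applies.

**Lemma 4.2** *For these data, $V_-\equiv0$.*

**Proof** Let $x_0=(z,s,q)$. Expand $s-\sum_{j\ge0}\sigma_j$ in the mixed radix system with units $\sigma_j$, and treat the coordinates of $q$ likewise with the units $w_j$. This gives
$$(s,q)=(s_0,q_0)+\sum_{j\ge1}(a_j,e_j),$$
where $(s_0,q_0)\in M_0^{-1}\mathbb Z^{n-1}$ and $(a_j,e_j)$ is a digit of generation $j$.

Start at a point of $K$ over $(s_0,q_0)$, and rest during the lag step. Suppose the state lies in $Z_\omega\times F_\omega\times\Lambda_\omega$ before generation $j$. Move $z$ to the centre of the slot of $(a_j,e_j)$. The cutoffs then equal $1$ along the two flow steps. So these steps add exactly $(a_j,e_j)$, and the state lies in the corresponding set of a child of $\omega$.

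The last free step adjusts $z$ modulo $1$. By periodicity we obtain a trajectory from $x_0$ of cost zero. □

**Lemma 4.3** *In the problem with value $V_+$, let $x(4)\in K$. Then the $(s,q)$-component of $x(0)$ lies on one of the countably many smooth curves*
$$\{(s,q^\circ)\mid s\in\mathbb R\},\qquad\{(s,\,q^\circ+h_{\omega,a}(s)\,e)\mid s\in\mathbb R\},\tag{4.3}$$
*where $\omega$ is a type, $q^\circ\in\Lambda_\omega$, and $(a,e)$ is a digit of the generation following the level of $\omega$.*

**Proof** Let $\lambda\in(0,\rho_0]$ be the amount by which the lag step decreases $s$. Let $\xi_0$ be the state after the lag step, and let $\xi_j=(z_j,s_j,q_j)$ be the state after generation $j$.

We call $\xi_j$ **active** of type $\omega$ if $\omega$ has level $j$, $\operatorname{dist}(z_j,Z_\omega)\le2\ell_j$ and $s_j\in A_\omega$. The type is then unique. We call $\xi_j$ **on track** if, in addition, $q_j\in\Lambda_\omega$ and $\bar s-\rho_j\le s_j\le\bar s-\lambda$ for some $\bar s\in F_\omega$.

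Suppose that $\xi_j$ is active, or that $(s,q)$ changes during generation $j$. Then $z_j$ lies within $2\ell_j$ of a unique interval $Z_{\omega'}$ of level $j$. Let $\omega$ be the parent of $\omega'$. We have $\operatorname{dist}(z_{j-1},Z_\omega)\le\ell_{j-1}+2\ell_j\le2\ell_{j-1}$. At $z=z_j$ both flow fields vanish for $s\notin A_\omega$, and $A_{\omega'}\subset A_\omega$. Hence $s_{j-1}\in A_\omega$, and $\xi_{j-1}$ is active of type $\omega$. This has two consequences.

- **(i)** After an inactive state, all states are inactive and $(s,q)$ stays constant.
- **(ii)** If $\xi_{k-1}$ is active of type $\omega$ and $q_k\in\Lambda_\omega$, then $q$ stays equal to $q_k$. Indeed, only terms belonging to proper descendants of $\omega$ can act after generation $k$, and their factors $\chi$ vanish at $q_k$.

The state $\xi_0$ is on track. Since $\rho_j\to0$ and $\lambda>0$, there is a first index $k\ge1$ for which $\xi_k$ is not on track. Let $\omega$ and $\bar s$ belong to $\xi_{k-1}$. By the spacing of the intervals, only slots in $Z_\omega$ can contain $z_k$.

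If $z_k$ lies in no $\operatorname{supp}\varphi_{\omega,a,e}$, then $s_k=s_{k-1}\in[\bar s-\rho_{k-1},\bar s]$. All $h_{\omega,a}$ vanish there by (4.2). So $q_k=q_{k-1}\in\Lambda_\omega$, and (ii) gives a curve of the first kind.

Otherwise $z_k\in\operatorname{supp}\varphi_{\omega,a,e}\subset Z_{\omega'}$ for a digit $(a,e)$ and a child $\omega'$. Then $\psi_{\omega,a,e}(z_k)=1$, and therefore
$$\bar s-\rho_{k-1}\le s_k\le\bar s+a-\lambda,\qquad q_k=q_{k-1}+h_{\omega,a}(s_k)\,e.$$
If $h_{\omega,a}(s_k)=0$, then (ii) applies again. If $\xi_k$ is inactive, then (i) gives a curve of the second kind.

In the remaining case, $s_k$ lies within $2\rho_k$ of $\bar s+a\in F_{\omega'}$, and within $\rho_k$ of some point of $F_{\omega'}$. Distinct points of $F_{\omega'}$ are at least $8\rho_k$ apart, so $|s_k-\bar s-a|\le\rho_k$. Then $h_{\omega,a}(s_k)=1$ and $q_k\in\Lambda_{\omega'}$. Thus $\xi_k$ is on track, which contradicts the choice of $k$. □

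By lemmas 4.1 and 4.3, $V_+=1$ outside the products of the $z$-axis with the curves (4.3). Together with lemma 4.2, this proves theorem 1.3.

## 5. Example with a gap at every initial state

We now prove theorem 1.4, so $d=n-2\ge2$. We use (4.1) with $K=\mathbb Z^n$, and add the term $\beta(t-2)\sin^2(\pi s)$ to $r$. The state rests while this term acts.

The digits of generation $j\ge1$ now form the set
$$D_j=y_j+2^{-j}\{-\tfrac23,0,\tfrac23\}^d,\qquad|y_j|_\infty\le2^{-j}/6 .$$
Every point of maximum norm at most $2^{-j}$ lies within $2^{-j-1}$ of $D_j$. Hence
$$\mathbb R^d=\mathbb Z^d+D_1+D_2+\cdots.\tag{5.1}$$
The edges of generation $j$ form the set $T_j=\mathbb Z^d+D_1+\dots+D_{j-1}+[0,1]\,D_j$, which is a countable union of line segments.

**Lemma 5.1** *The vectors $y_j$ can be chosen so that no point belongs to more than three of the sets $T_j$.*

**Proof** Put $B_j=\mathbb Q^d+y_1+\dots+y_{j-1}$. Let $\mathcal L_j$ be the countable family of lines through points of $B_j$ with directions in $\mathbb Q^d+y_j$. These lines cover $T_j$. We choose $y_j\notin\mathbb Q^d$ inductively so that:

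1. no line of $\mathcal L_j$ is parallel to a line of an earlier family;
2. no line of $\mathcal L_j$ contains a point outside $B_j$ that lies on lines of two different earlier families;
3. $B_{j+1}$ is disjoint from $B_1,\dots,B_j$.

By the first condition at earlier stages, the second concerns only countably many points. So the excluded vectors $y_j$ lie on countably many lines. They form a null set, since $d\ge2$. A point on lines of four families $j_1<j_2<j_3<j_4$ would belong to $B_{j_3}\cap B_{j_4}=\emptyset$. □

Put $k_j=\lceil\exp(j^{1/3})\rceil$ and $\varepsilon_j=\varepsilon_0\exp(-j^{2/3})$, where $\varepsilon_0>0$ is so small that $\sum_{j\ge0}\varepsilon_j<\frac12$. Fix $3^d$ disjoint closed arcs of $\mathbb R/\mathbb Z$, and choose smooth periodic functions as follows.

- The function $\varphi$ takes values in $[0,1]$, vanishes at the centres of the arcs, and equals $1$ outside the arcs.
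- The $\mathbb R^d$-valued function $H_j$ equals the $i$-th element of $D_j$ on the $i$-th arc, and $\|H_j\|_{C^l}\le C_l2^{-j}$ for all $l$.
- The function $\chi_j$ takes values in $[0,1]$, equals $1$ on $[0,\varepsilon_{j+1}]$, and vanishes on $[\varepsilon_j,\frac12]$. It satisfies $\|\chi_j\|_{C^l}\le\exp(C_lj^{2/3})$ for all $l$.

The lag step has parameters $\varepsilon_0$ and $1$. Generation $j$ consists of three steps:

1. a free step in $z$ of range $1/k_j$;
2. the flow step of $\varepsilon_j\,\varphi(k_jz)\,\partial_s$;
3. the flow step of $\chi_j(s)\,H_j(k_jz)\cdot\partial_q$.

The steps $G'$ and $G''$ are free steps of range $1$ in $z$ and in $s$. Every $C^l$-norm of the fields decays faster than every power of $j$. By lemma 4.1, the data are smooth and bounded and satisfy (H).

In the problem with value $V_-$, start with $s=0$ and rest during the lag step. In each generation, move $k_jz$ to the centre of an arc. Then $s$ stays zero, and $q$ receives any prescribed sequence of digits. By (5.1), the last two free steps and periodicity, every $x_0$ has a trajectory of cost zero. Thus $V_-\equiv0$.

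In the problem with value $V_+$, consider a trajectory from $x_0=(z,s,q)$ of cost less than $1$. It has $x(4)\in\mathbb Z^n$, and by periodicity we may assume that its $s$-coordinate vanishes at $t=4$. The values $s_j$ after generation $j$ are nondecreasing and lie in $(0,\frac12)$. Let $k\ge1$ be the first index with $s_k>\varepsilon_{k+1}$.

If $\chi_j(s_j)\ne0$, then $s_j<\varepsilon_j$. This forces $\varphi(k_jz_j)<1$, so $H_j(k_jz_j)\in D_j$. Moreover, $\chi_j(s_j)=1$ for $j<k$ and $\chi_j(s_j)=0$ for $j>k$. It follows that $q\in T_k$, and the added term of $r$ contributes at least $\sin^2(\pi\varepsilon_{k+1})$ to the cost. Hence
$$V_+(z,s,q)\ \ge\ \inf\big(\{1\}\cup\{\sin^2(\pi\varepsilon_{k+1})\mid q\in T_k\}\big).$$

By lemma 5.1 the set on the right is finite, so $V_+>0$ everywhere. Also $V_+\ge1$ outside $\mathbb R^2\times\bigcup_kT_k$, which has $\sigma$-finite $\mathcal H^3$-measure. This proves theorem 1.4. In case A, there is consequently no initial state for which (PRG) is equivalent to (PRY) or to (PRC) in the sense of [2].

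## References

[1] N. Augier, M. Korda and R. Rios-Zertuche. Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780, 2025.

[2] I. Dikariev and S. Pickenhain. On the equivalence of some relaxations of optimal control problems on unbounded time domains. Brandenburg Technical University Cottbus-Senftenberg, 2024.

[3] B. Ingalls, E.D. Sontag and Y. Wang. An infinite-time relaxation theorem for differential inclusions. *Proceedings of the American Mathematical Society*, 131(2):487–499, 2003. See also the sequel, arXiv:math/0206251.

[4] R. Kaufman. A singular map of a cube onto a square. *Journal of Differential Geometry*, 14(4):593–594, 1979.

[5] I. Kupka. Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. *Proceedings of the American Mathematical Society*, 16:954–957, 1965.

[6] A. Lerario, L. Rizzi and D. Tiberio. A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991, 2026.

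[7] M. Motta and C. Sartori. Asymptotic problems in optimal control with a vanishing Lagrangian and unbounded data. *Discrete and Continuous Dynamical Systems*, 35(9):4527–4552, 2015.

[8] M. Palladino and R.B. Vinter. Minimizers that are not also relaxed minimizers. *SIAM Journal on Control and Optimization*, 52(4):2164–2179, 2014.

[9] J. Warga. *Optimal Control of Differential and Functional Equations*. Academic Press, New York, 1972.
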